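# Necessary and Sufficient Conditions of Local Optimality for Damped Beams without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of a nonuniform Euler–Bernoulli beam by several bounded distributed forces under integral constraints. The mass and stiffness are smooth. The cost and constraint integrands are of class $C^2$ with bounded second derivatives, and they may be nonconvex in the terminal velocity and curvature. We prove that every local minimizer satisfies a new condition $\kappa\Gamma\le1$ in addition to the maximum principle and the second order condition. Here $\kappa$ measures the nonconvexity of the terminal integrand, and $\Gamma$ is an explicit space-time integral. Under strict complementarity, the strict forms of the three conditions are equivalent to local quadratic growth in $L^2$, with violations of the constraints counted as cost. For viscous damping the new condition cannot be omitted, even for local minima in $L^\infty$. For uniformly positive structural or Kelvin–Voigt damping it holds automatically.

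## 1. Introduction

The transverse vibrations of a slender structure obey an equation of fourth order in space, and the forces available to control them are bounded. Optimal forces are usually sought by means of Pontryagin's maximum principle [1]. A control that satisfies this principle need not be optimal, and one would like to know exactly what else is required.

In [2], Barnes derives a maximum principle for vibrating systems and shows that it is sufficient under convexity assumptions. Related results are given in [3, 4]. In [5], Kucuk and Yildirim treat damped equations of order up to four in space, with several controls and with functionals of the terminal velocity. Their sufficient condition also rests on convexity. The question of what replaces convexity arises even for a convex cost, because the multiplier of an equality constraint can have either sign.

For ordinary differential equations, the theory originating in [6] characterizes quadratic growth of the cost by a strict maximum principle and a positive second variation. Results of the same form are obtained for semilinear elliptic equations in [7] and for parabolic equations in [8]; see also the survey [9]. For wave equations, second order conditions are given in [10] for a scalar control and a quadratic cost, and in [11] for a terminal cost on the displacement. The abstract theory of [12] assumes a second order Taylor expansion of the cost. For hyperbolic systems, variations along characteristics strengthen the maximum principle [13], but a beam has no characteristics of finite speed.

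In the present paper, which starts from the problem of [5], we show that these two conditions do not suffice for a viscously damped beam, and we find the missing one. A uniformly small force acting during the whole control period can produce a narrow spike of prescribed height in the terminal velocity or curvature. This is a form of dispersive focusing (compare [14]), and neither classical condition detects it. It leads to the necessary condition

$$\kappa\,\Gamma\le 1. \tag{1}$$

The number $\kappa$ is the largest gain per unit of energy that a spike can extract from the terminal integrand. The number $1/\Gamma$ is the least cost of supplying a unit of energy at high frequency, and we compute it explicitly. Thus (1) is a condition of Weierstrass type at the terminal time, whose constant depends on the whole history of the control. We know of no earlier condition of this form.

Under assumptions (A1)–(A4) below, Theorem 7 proves that (1) is necessary. Theorem 9 characterizes quadratic growth under strict complementarity. Neither theorem needs convexity or a constraint qualification. Our data are smoother than those of [5], our boundary conditions are homogeneous, and our sufficient condition is local.

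Several of the tools are borrowed. We use Zygmund's $L^4$ argument [15] and, as Burq and Zhu do [16], pass to rough weights by uniform integrability. Multipliers come from derived sets [17], as in [2, 5], and the variations are distributed by Lyapunov's convexity theorem, in the spirit of [18]. The violation function and the use of a separate multiplier for each direction are from [6]. The splitting of a variation into a regular and a concentrated part follows the idea of [7, 19].

## 2. Mathematical Formulation of the Problem

On $\Omega=(0,\ell)\times(0,T)$, consider

$$\mu w_{tt}+(aw_{xx})_{xx}+n_2w_{xx}+n_1w_x+\varphi(x,t,w)+\mathcal M[w_t]=b\cdot f, \tag{2}$$

where $f=(f_1,\dots,f_N)$ is the control, $b=(b_1,\dots,b_N)$ describes the actuators, and

$$\mathcal M[u]=m_0u-(m_1u_x)_x+(m_2u_{xx})_{xx}.$$

Let $V\subset H^2(0,\ell)$ be defined by any subset of the four conditions $u(0)=0$, $u'(0)=0$, $u(\ell)=0$, $u'(\ell)=0$. The terms containing $a,m_1,m_2$ are understood weakly, with test functions in $V$. Each end is therefore clamped, hinged, guided or free. The initial data $w(\cdot,0)\in V$ and $w_t(\cdot,0)\in L^2(0,\ell)$ are fixed. We assume the following.

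**(A1)** The functions $\mu,a\in C^\infty[0,\ell]$ are positive, and $m_0,n_1,n_2,b_k\in L^\infty(\Omega)$.

**(A2)** The functions $m_1,m_2\in L^\infty(0,\ell)$ are nonnegative. Either both vanish (*viscous damping*, which includes no damping), or one of them has a positive lower bound (*strong damping*).

**(A3)** The function $\varphi$ is measurable in $(x,t)$ and $C^2$ in $w$. Its derivatives $\varphi_w,\varphi_{ww}$ are bounded, and the external excitation $-\varphi(\cdot,\cdot,0)$ belongs to $L^2(\Omega)$.

By the standard energy method, each $f\in L^2(\Omega;\mathbb R^N)$ gives a unique solution $w_f\in C([0,T];V)\cap C^1([0,T];L^2)$, and

$$\sup_t\big(\|w_f-w_{f'}\|_{H^2}+\|\partial_t(w_f-w_{f'})\|\big)\le C\|f-f'\|. \tag{3}$$

Unmarked norms are $L^2$ norms, with the weights specified below. We write

$$y_f=(\partial_tw_f,\partial_x^2w_f)(\cdot,T),\qquad Y_f=(w_f(\cdot,T),y_f).$$

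For $\zeta\in\mathbb R^2$ put $|\zeta|_x^2=\mu(x)\zeta_1^2+a(x)\zeta_2^2$. Let $\mathcal Y$ be $L^2((0,\ell);\mathbb R^2)$ with $\|g\|^2=\int_0^\ell|g|_x^2\,dx$, so that $\frac12\|y_f\|^2$ is the terminal energy.

Finally, define

$$s(x)=\int_0^x(\mu/a)^{1/4},\qquad \ell_*=s(\ell),\qquad (\operatorname{av}\chi)(t)=\frac1{\ell_*}\int_0^\ell\chi(x,t)s'(x)\,dx.$$

For viscous damping put

$$\rho(x,t)=\frac{s'(x)}{2\ell_*\mu(x)}\exp\Big(-\int_t^T\operatorname{av}(m_0/\mu)\Big). \tag{4}$$

For strong damping put $\rho=0$.

## 3. Formulation of the Control Problem

Let $\alpha_k<\beta_k$ belong to $L^\infty(\Omega)$, and put $U(x,t)=\prod_k[\alpha_k(x,t),\beta_k(x,t)]$. The set $U_{\rm ad}$ consists of the measurable $f$ with $f(x,t)\in U(x,t)$ almost everywhere. For $0\le i\le M$, let

$$J_i(f)=\int_0^\ell G_i(x,Y_f)\,dx+\int_\Omega L_i(x,t,w_f,f).$$

The problem is to minimize $J_0$ over $U_{\rm ad}$ subject to

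$$J_i(f)\le0\quad(1\le i\le I),\qquad J_i(f)=0\quad(I<i\le M). \tag{5}$$

**(A4)** The integrands $G_i(x,Y)$ and $L_i(x,t,w,u)$ are measurable in $x$ and $(x,t)$, respectively. They are $C^2$ in the remaining variables, with uniformly bounded second derivatives. At $Y=0$ and $(w,u)=0$ they are integrable and have square integrable gradients.

Assumptions (A1)–(A4) are in force throughout. Fix $f^\circ\in U_{\rm ad}$ satisfying (5), with state $w^\circ$ and terminal values $y^\circ,Y^\circ$. Our questions are local, so we discard the inactive inequalities. We also subtract a constant from $J_0$. Thus $J_i(f^\circ)=0$ for all $i$.

We say that *quadratic growth* holds if, for some $\epsilon>0$,

$$\sigma(f):=\max\Big\{\max_{0\le i\le I}J_i(f),\ \max_{i>I}|J_i(f)|\Big\}\ge\epsilon\|f-f^\circ\|^2 \tag{6}$$

for all $f\in U_{\rm ad}$ near $f^\circ$ in $L^2$. This implies $J_0(f)\ge J_0(f^\circ)+\epsilon\|f-f^\circ\|^2$ for nearby controls satisfying (5). When $M=0$ the two properties coincide.

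## 4. Necessary and Sufficient Conditions for Optimality

The first three lemmas determine how high frequency energy spreads over $\Omega$. We then expand the functionals, construct the variations, and prove the theorems.

Let $H=L^2((0,\ell),\mu\,dx)$. Let $\Lambda$ be the positive self-adjoint operator in $H$ with domain $V$ and $\|\Lambda u\|^2=\int(a|u''|^2+\mu|u|^2)$. Its inverse is compact.

**Lemma 1.** *There are real constants $\vartheta,\vartheta'$ and an orthonormal basis of real eigenfunctions of $\Lambda$ with the following property. All but finitely many of them can be labelled by distinct positive integers $j$ so that $\Lambda\phi_j=\omega_j\phi_j$ and*

$$\omega_j=(\pi/\ell_*)^2(j+\vartheta)^2+O(1), \tag{7}$$

$$\phi_j=\Big(\frac{2s'}{\ell_*\mu}\Big)^{1/2}\cos\Big(\frac{\pi(j+\vartheta)s}{\ell_*}+\vartheta'\Big)+o(1),\qquad \frac{\phi_j''}{\omega_j}=-s'^2\phi_j+o(1), \tag{8}$$

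*where the errors in (8) are measured in $L^2$.*

*Proof.* An eigenfunction satisfies $(a\phi'')''=k^4\mu\phi$ with $\omega^2=k^4+1$. The substitution $\phi=(s'/\mu)^{1/2}\Phi(s)$ gives

$$\Phi^{(4)}+p_2\Phi''+p_1\Phi'+p_0\Phi=k^4\Phi$$

on $[0,\ell_*]$, with smooth coefficients. At each end there are two boundary conditions, whose leading terms $\Phi^{(r)}$ have different orders $r\in\{0,1,2,3\}$.

By Birkhoff's theorem [20, §4], for large $k$ there is a fundamental system $\Phi_\nu$, indexed by $\nu^4=1$, with $\Phi_\nu^{(r)}=(\nu k)^re^{\nu ks}(1+O(1/k))$ uniformly in $s$ for $0\le r\le3$. Write

$$\Phi=c_+\Phi_i+c_-\Phi_{-i}+d_0\Phi_{-1}+d_1e^{-k\ell_*}\Phi_1,$$

scaled so that the largest coefficient has modulus one. The conditions at the left and right ends become, respectively,

$$c_+(-i)^r+c_-i^r+d_0=O(1/k),\qquad c_+e^{ik\ell_*}i^r+c_-e^{-ik\ell_*}(-i)^r+d_1=O(1/k).$$

Subtract the two conditions at each end. This gives $c_-=\gamma_0c_++O(1/k)$ and $c_-=\gamma_1e^{2ik\ell_*}c_++O(1/k)$, with fixed $\gamma_0,\gamma_1$ of modulus one. Also $|d_0|,|d_1|\le2|c_+|+O(1/k)$, so $|c_+|\ge1/3$ for large $k$. Hence $k=\pi(j+\vartheta)/\ell_*+O(1/k)$ for an integer $j$, which proves (7).

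The terms with $d_0,d_1$, and their second derivatives divided by $k^2$, tend to zero in $L^2$. After normalization and a choice of sign, this proves (8). By (8), two orthogonal eigenfunctions cannot have the same large label. □

A bounded family in $L^2(\Omega)$ is *uniformly square integrable* (USI) if $\int_B|q|^2\to0$ uniformly over the family as $|B|\to0$.

**Lemma 2.** *Let $p_n$ be uniformly bounded, uniformly Lipschitz maps from $[0,T]$ to the complexification of $H$, and put $q_n=e^{i\Lambda t}p_n(t)$. Then $\{q_n\}$ is USI. If also $p_n(t)\rightharpoonup0$ for every $t$, then for each $\chi\in L^\infty(\Omega)$,*

$$\int_\Omega\chi|q_n|^2\mu=\int_0^T(\operatorname{av}\chi)\|q_n(t)\|^2dt+o(1),\qquad\int_\Omega\chi q_n^2\mu=o(1), \tag{9}$$

*and $\partial_x^2\Lambda^{-1}q_n+s'^2q_n\to0$ in $L^2(\Omega)$.*

*Proof.* Replacing $p_n$ by a step function of mesh $h$ changes $q_n$ by $O(h)$ in $L^\infty(0,T;H)$, uniformly in $n$. It therefore suffices to treat constant $p_n$. The finitely many unlabelled modes are harmless, so we consider $q=\sum c_je^{i\omega_jt}\phi_j$.

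We use the classical Bessel inequality: if each unit interval contains at most $K$ of the real numbers $\nu_j$, then

$$\int_0^T\Big|\sum c_je^{i\nu_jt}\Big|^2dt\le C_TK\sum|c_j|^2. \tag{10}$$

Suppose $\|r_j\|\to0$. Applying (10) at each $x$ shows that $(c_j)\mapsto\sum c_je^{i\omega_jt}r_j(x)$ is compact from $\ell^2$ to $L^2(\Omega)$. Together with (8), this proves the last assertion. It also reduces the USI property to an $L^4$ bound for $u=\sum c_je^{i\omega_jt\pm i\pi js/\ell_*}$.

We have

$$|u|^2=\sum_de^{\pm i\pi ds/\ell_*}\sum_jc_{j+d}\overline{c_j}\,e^{i(\omega_{j+d}-\omega_j)t}.$$

For $d\ne0$, (7) shows that the inner frequencies satisfy the hypothesis of (10) with $K$ independent of $d$. The term $d=0$ equals $\sum|c_j|^2$. Parseval's identity for $s\in(0,2\ell_*)$ now gives $\|u\|_{L^4}^4\le C(\sum|c_j|^2)^2$.

To prove (9), first let $\chi$ be the indicator of a rectangle. Integration in $t$ shows that the off-diagonal entries of the first form are $O(|j^2-j'^2|^{-1})$. All entries of the second form are $O((j^2+j'^2)^{-1})$. These matrices are Hilbert–Schmidt, so they contribute $o(1)$ on weakly null sequences. The diagonal entries of the first form tend to $\int_0^T\operatorname{av}\chi$, by (8) and the Riemann–Lebesgue lemma.

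A general $\chi$ is a bounded almost everywhere limit of linear combinations of such indicators. The USI property makes the approximation error uniformly small. □

For $F\in L^2(\Omega)$, let $z_F$ solve the linearized equation with zero initial data. This is (2) with $\varphi$ replaced by $\varphi_w(x,t,w^\circ)z$ and with right-hand side $F$. Define

$$SF=(\partial_tz_F,\partial_x^2z_F)(\cdot,T)\in\mathcal Y,\qquad Z_F=(z_F(\cdot,T),SF).$$

**Lemma 3.**

*(a) The map $F\mapsto z_F$ is compact from $L^2(\Omega)$ to $C(\overline\Omega)$.*

*(b) The operator $S^*$ maps bounded sets to USI sets.*

*(c) For each real $\chi\in L^\infty(\Omega)$, the operator $S\chi S^*-\big(\int_\Omega\rho\chi\big)\mathrm{Id}$ is compact on $\mathcal Y$.*

*Proof.* Part (a) follows from the energy estimate and the Arzelà–Ascoli theorem.

Suppose that the damping is strong, and let $F_n\rightharpoonup0$. The energy estimate bounds $\partial_tz_{F_n}$ in $L^2(0,T;H^1)$, and the equation bounds $\partial_t^2z_{F_n}$ in $L^2(0,T;V')$. By the Aubin–Lions lemma, $\partial_tz_{F_n}\to0$ in $L^2(\Omega)$. The energy inequality then gives $\|SF_n\|^2\le C\|\partial_tz_{F_n}\|\to0$. Thus $S$ is compact, and (b) and (c) follow.

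Suppose now that the damping is viscous. Regard the complexification of $H$ as a real Hilbert space. The function $\psi=\partial_tz_F+i\Lambda z_F$ satisfies $\psi_t=i\Lambda\psi-\mathcal B\psi+F/\mu$ in the mild sense, where

$$\mathcal B\psi=\mu^{-1}\big(m_0\operatorname{Re}\psi+\mathcal P\Lambda^{-1}\operatorname{Im}\psi\big),\qquad\mathcal P=n_2\partial_x^2+n_1\partial_x+\varphi_w-\mu.$$

The operators $\mathcal B(t)$ are uniformly bounded.

We have $SF=W\psi(T)$, where $W\psi=(\operatorname{Re}\psi,\partial_x^2\Lambda^{-1}\operatorname{Im}\psi)$. Since $\|W\psi\|^2=\|\psi\|^2-\|\Lambda^{-1}\operatorname{Im}\psi\|^2$, the operator $W^*W-\mathrm{Id}$ is compact. Since $V\supset H_0^2$, the range of $W$ has finite codimension. Hence $W$ is Fredholm, and $WW^*-\mathrm{Id}$ is compact too.

By duality, $S^*g=\operatorname{Re}q$, where

$$q_t=i\Lambda q+\mathcal B^*q,\qquad q(T)=W^*g.$$

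The function $e^{-i\Lambda t}q$ is bounded and Lipschitz, with constants $O(\|g\|)$. Lemma 2 gives (b).

For (c), let $g_n\rightharpoonup0$. Then $q_n(t)\rightharpoonup0$ for every $t$. The functions $e_n(t)=\|q_n(t)\|^2$ satisfy $e_n(T)=\|g_n\|^2+o(1)$ and

$$e_n'=2\int_0^\ell\big(m_0(\operatorname{Re}q_n)^2+\operatorname{Re}q_n\;\mathcal P\Lambda^{-1}\operatorname{Im}q_n\big)\,dx.$$

Lemma 2 and the compactness of $V\subset H^1$ give $\mathcal P\Lambda^{-1}q_n=-n_2s'^2q_n+o(1)$ in $L^2(\Omega)$. Apply (9), using $2(\operatorname{Re}q)^2=|q|^2+\operatorname{Re}(q^2)$ and $2\operatorname{Re}q\operatorname{Im}q=\operatorname{Im}(q^2)$. We obtain

$$e_n(T)-e_n(t)=\int_t^T\operatorname{av}(m_0/\mu)\,e_n+o(1),$$

with errors that are uniformly bounded and tend to zero for each $t$. Gronwall's inequality gives

$$e_n(t)=\|g_n\|^2\exp\Big(-\int_t^T\operatorname{av}(m_0/\mu)\Big)+o(1).$$

A second use of (9) yields

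$$\int_\Omega\chi(S^*g_n)^2=\frac12\int_0^T\operatorname{av}(\chi/\mu)\,e_n+o(1)=\|g_n\|^2\int_\Omega\rho\chi+o(1).$$

A self-adjoint operator whose quadratic form tends to zero on every weakly null sequence is compact. □

We now introduce the adjoint variables. Let $v_i\in L^2(\Omega)$ solve the adjoint equation in the sense of transposition:

$$\int_\Omega v_iF=-\int_0^\ell\nabla G_i\cdot Z_F-\int_\Omega(\partial_wL_i)\,z_F\qquad\text{for all }F\in L^2(\Omega). \tag{11}$$

Here and below, derivatives without arguments are evaluated at $Y^\circ,w^\circ,f^\circ$. The Hamiltonian and the terminal excess are

$$\mathcal H_i(u)=v_i\,b\cdot u-L_i(x,t,w^\circ,u),$$

$$\mathcal E_i(x,\zeta)=G_i(x,Y^\circ+(0,\zeta))-G_i(x,Y^\circ)-\nabla G_i\cdot(0,\zeta).$$

Put $R_i=\nabla_u^2L_i$. For $\xi\in L^2(\Omega;\mathbb R^N)$, with $z=z_{b\cdot\xi}$ and $Z=Z_{b\cdot\xi}$, put

$$Q_i(\xi)=\int_0^\ell\nabla^2G_i\,Z\cdot Z+\int_\Omega\big[(\partial_w^2L_i+v_i\varphi_{ww})z^2+2z\,\partial_w\nabla_uL_i\cdot\xi\big].$$

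The first and second variations are

$$J_i'\xi=-\int_\Omega\nabla_u\mathcal H_i\cdot\xi,\qquad J_i''(\xi)=Q_i(\xi)+\int_\Omega R_i\xi\cdot\xi.$$

Both are continuous on $L^2$.

Let $X(x,t)\subset\mathbb R^N$ be spanned by the coordinate directions in which $\alpha_k<f_k^\circ<\beta_k$. Let $\mathcal X$ be the space of square integrable $\xi$ with $\xi(x,t)\in X(x,t)$. The cone of critical directions is

$$\mathcal C=\{\xi\in\mathcal X:\ J_i'\xi\le0\ \ (0\le i\le I),\quad J_i'\xi=0\ \ (i>I)\}.$$

**Definition 4.** A *multiplier* is a nonzero $\lambda\in\mathbb R^{M+1}$ with $\lambda_0,\dots,\lambda_I\ge0$. We write $\mathcal H_\lambda=\sum\lambda_i\mathcal H_i$, and similarly for the other quantities.

The *convexity defect* $\kappa_\lambda$ is the least $\kappa\ge0$ such that

$$\mathcal E_\lambda(x,\zeta)\ge-\tfrac\kappa2|\zeta|_x^2\qquad\text{for a.e. }x\text{ and all }\zeta\in\mathbb R^2.$$

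It is finite by (A4). The *compliance* is

$$\Gamma_\lambda=\int_\Omega\rho\,c_\lambda\in[0,\infty],\qquad c_\lambda(x,t)=\sup_{\eta\in X(x,t)}\big(2b\cdot\eta-R_\lambda\eta\cdot\eta\big). \tag{12}$$

We use the convention $0\cdot\infty=0$.

For a single actuator with $R_\lambda>0$, the compliance is the integral of $\rho b^2/R_\lambda$ over the set where the control is not saturated.

**Lemma 5.** *Let $f_n=f^\circ+\tau_n\xi_n\in U_{\rm ad}$, where $\tau_n\to0^+$ and $\xi_n\rightharpoonup\xi$ in $L^2$. Put $g_n=S(b\cdot(\xi_n-\xi))$. Then*

$$J_i(f_n)=\int_\Omega[\mathcal H_i(f^\circ)-\mathcal H_i(f_n)]+\int_0^\ell\mathcal E_i(x,\tau_ng_n)+\frac{\tau_n^2}2Q_i(\xi)+o(\tau_n^2). \tag{13}$$

*In particular, $J_i(f_n)=\tau_nJ_i'\xi+o(\tau_n)$.*

*Proof.* We omit the index $i$. Put $\delta w=w_{f_n}-w^\circ$ and $r_n=\varphi(w_{f_n})-\varphi(w^\circ)-\varphi_w\delta w$. Then $\delta w=z_F$ with $F=\tau_nb\cdot\xi_n-r_n$, and $\|r_n\|_\infty=O(\tau_n^2)$ by (3). By Lemma 3(a), $\delta w/\tau_n\to z$ uniformly. Moreover,

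$$Y_{f_n}-Y^\circ=\tau_n\big(Z_n+(0,g_n)\big),\qquad Z_n\to Z\text{ in }L^2,\qquad g_n\rightharpoonup0.$$

Let $\mathcal R(h)=G(Y^\circ+h)-G(Y^\circ)-\nabla G\cdot h$. Equation (11) gives the identity

$$\begin{aligned}J(f_n)={}&\int_\Omega[\mathcal H(f^\circ)-\mathcal H(f_n)]+\int_0^\ell\mathcal R(Y_{f_n}-Y^\circ)\\&+\int_\Omega\big[vr_n+L(w_{f_n},f_n)-L(w^\circ,f_n)-(\partial_wL)\delta w\big].\end{aligned}$$

We apply Taylor's formula with integral remainder. The averaged second derivatives that occur converge boundedly in measure. Their products with strongly convergent sequences therefore converge strongly in $L^2$. It follows that the last integral, divided by $\tau_n^2$, tends to one half of the integral over $\Omega$ in $Q(\xi)$.

For the terminal term, use

$$\mathcal R(h+k)=\mathcal R(h)+\mathcal R(k)+\int_0^1\!\!\int_0^1\nabla^2G(Y^\circ+rh+r'k)\,h\cdot k\,dr\,dr'$$

with $h=\tau_nZ_n$ and $k=\tau_n(0,g_n)$. The first term contributes $\frac12\tau_n^2\int\nabla^2G\,Z\cdot Z+o(\tau_n^2)$. The second is $\mathcal E(x,\tau_ng_n)$. The third contributes $o(\tau_n^2)$ because $g_n\rightharpoonup0$. This proves (13), and the last assertion follows from (A4). □

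Let $\mathcal X_0$ consist of the $\eta\in\mathcal X$ such that, for some constant $K$,

$$|\eta_k|\le K\min(f_k^\circ-\alpha_k,\ \beta_k-f_k^\circ)\ \text{ for all }k,\qquad\eta=0\ \text{ wherever }\max_i|\nabla_u\mathcal H_i|>K.$$

This is a dense subspace of $\mathcal X$.

A *variation* is a triple $(u,\zeta,\eta)\in U_{\rm ad}\times L^\infty((0,\ell);\mathbb R^2)\times\mathcal X_0$ such that either $\zeta=0$ or $\int_\Omega\rho\,b\cdot\eta=1$. Here $u$ is the value of an ordinary needle variation, $\zeta$ is the height of a terminal spike, and $\eta$ distributes the force that creates the spike. To a variation we assign the vector $d\in\mathbb R^{M+1}$ with components

$$d_i=\int_\Omega[\mathcal H_i(f^\circ)-\mathcal H_i(u)]+\int_0^\ell\mathcal E_i(x,\zeta)+J_i'(\eta S^*\zeta)+\frac{\|\zeta\|^2}2\int_\Omega\rho R_i\eta\cdot\eta. \tag{14}$$

Let $D$ be the set of these vectors. It serves as our derived set.

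**Lemma 6.** *Let $\xi\in\mathcal X_0$, $d^1,\dots,d^P\in D$ and $\Theta>0$. For small $\tau>0$ there are controls $f_{\tau,\theta}\in U_{\rm ad}$, depending continuously in $L^2$ on $\theta\in[0,\Theta]^P$, such that $\|f_{\tau,\theta}-f^\circ\|=O(\tau)$ and*

$$J_i(f_{\tau,\theta})=\tau J_i'\xi+\tau^2\Big(\frac12J_i''(\xi)+\sum_j\theta_jd_i^j\Big)+o(\tau^2), \tag{15}$$

*uniformly in $\theta$.*

*Proof.* Let $d^j$ come from $(u^j,\zeta^j,\eta^j)$. Given finitely many integrable functions, Lyapunov's theorem provides a set carrying one half of each integral. Repeated halving gives an increasing family $E(r)$, $0\le r\le1$, carrying the fraction $r$ of each integral. The sets

$$E\big(\tfrac{j-1}P+\tau^2\theta_j\big)\setminus E\big(\tfrac{j-1}P\big)$$

are disjoint for small $\tau$, and they carry the fractions $\tau^2\theta_j$.

Construct such sets $B_j\subset\Omega$ for the functions $1$ and $\mathcal H_i(f^\circ)-\mathcal H_i(u^j)$. Construct such sets $A_j\subset(0,\ell)$ for the functions $1$, $|\zeta^j|_x^2$, $\mathcal E_i(x,\zeta^j)$ and the densities of the measures

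$$A\mapsto J_i'\big(\eta^jS^*(1_A\zeta^j)\big)=-\big\langle S(\eta^j\cdot\nabla_u\mathcal H_i),\,1_A\zeta^j\big\rangle.$$

Put $B=\bigcup B_j$, $g^j=1_{A_j}\zeta^j$ and $V^j=S^*g^j/\tau$. Let $[\,\cdot\,]_\delta$ denote truncation to $[-\delta,\delta]$, and define

$$h=\tau\xi+\sum_j\eta^j[\tau V^j]_\delta,\qquad f_{\tau,\theta}=\begin{cases}u^j&\text{on }B_j,\\ f^\circ+h&\text{outside }B.\end{cases}$$

For a small fixed $\delta>0$ and all small $\tau$, these controls are admissible. They are continuous in $\theta$ and lie within $O(\tau)$ of $f^\circ$.

It suffices to prove (15) along sequences on which $\tau\to0$ and $\theta$ converges. The functions $g^j/\tau$ are bounded in $L^2$ and vanish outside sets whose measure tends to zero, so they are weakly null. Hence the $V^j$ are weakly null and, by Lemma 3(b), USI. The truncation error is at most $\tau|V^j|1_{\{|V^j|>\delta/\tau\}}$. Since also $|B|=O(\tau^2)$, the USI property gives

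$$1_{\Omega\setminus B}\,h=\tau\Big(\xi+\sum_j\eta^jV^j\Big)+e,\qquad\|e\|_{L^2}=o(\tau),\quad\|e\|_{L^1}=o(\tau^2). \tag{16}$$

In particular $(f_{\tau,\theta}-f^\circ)/\tau\rightharpoonup\xi$, so Lemma 5 applies.

We first compute the excess term in (13). The ordinary needles have a negligible terminal effect, since

$$\|S(1_B\,b\cdot(f_{\tau,\theta}-f^\circ))\|\le C|B|^{1/2}\sup_{\|g\|=1}\|S^*g\|_{L^2(B)}=o(\tau).$$

Lemma 3(c) and the normalization of $\eta^j$ give $S(b\cdot\eta^j)S^*g^j=g^j+o(\tau)$. Thus the argument of $\mathcal E_i$ in (13) is $\sum g^j+o(\tau)$ in $\mathcal Y$. The sets $A_j$ are disjoint, and $|\nabla_\zeta\mathcal E_i|\le C|\zeta|$. The excess term therefore equals

$$\tau^2\sum_j\theta_j\int_0^\ell\mathcal E_i(x,\zeta^j)+o(\tau^2).$$

On $B$, the Hamiltonian term equals $\tau^2\sum_j\theta_j\int_\Omega[\mathcal H_i(f^\circ)-\mathcal H_i(u^j)]$.

Outside $B$ we use Taylor's formula. Its remainder is $o(\tau^2)$ because $h/\tau$ is USI and $h\to0$ in measure. The gradients $\nabla_u\mathcal H_i$ are uniformly bounded where $e\ne0$. By (16), the contribution is

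$$\tau J_i'\xi+\tau^2\sum_j\theta_jJ_i'(\eta^jS^*\zeta^j)+\frac{\tau^2}2\int_\Omega R_i\Big(\xi+\sum_j\eta^jV^j\Big)\cdot\Big(\xi+\sum_j\eta^jV^j\Big)+o(\tau^2).$$

The cross terms with $\xi$ tend to zero. By Lemma 3(c),

$$\int_\Omega(R_i\eta^j\cdot\eta^{j'})V^jV^{j'}=\tau^{-2}\langle g^j,g^{j'}\rangle\int_\Omega\rho R_i\eta^j\cdot\eta^{j'}+o(1).$$

The factor $\tau^{-2}\langle g^j,g^{j'}\rangle$ equals $\theta_j\|\zeta^j\|^2$ if $j=j'$ and vanishes otherwise. Substitution in (13) gives (15). □

**Theorem 7 (maximum principle and terminal Weierstrass condition).** *Assume (A1)–(A4), and let $f^\circ$ be a local minimizer in $L^2$. For every $\xi\in\mathcal C$, including $\xi=0$, there is a multiplier $\lambda$ such that*

$$\mathcal H_\lambda(f^\circ)=\max_{u\in U(x,t)}\mathcal H_\lambda(u)\quad\text{a.e. in }\Omega, \tag{17}$$

$$\kappa_\lambda\Gamma_\lambda\le1, \tag{18}$$

$$J_\lambda''(\xi)\ge0. \tag{19}$$

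*If $f^\circ$ is only a local minimizer in $L^\infty$, the same holds with the maximum restricted to $u$ within a fixed small distance of $f^\circ(x,t)$.*

*Proof.* First let $\xi\in\mathcal C\cap\mathcal X_0$. Retain only the coordinates $i$ with $J_i'\xi=0$. The other indices satisfy $i\le I$, and for them (15) gives $J_i(f_{\tau,\theta})<0$ when $\tau$ is small. By minimality, at least one coordinate is retained. In the retained coordinates, consider the convex sets

$$\mathcal K=\tfrac12J''(\xi)+\operatorname{cone}D,\qquad\mathcal N=\{\nu:\ \nu_i<0\ (i\le I),\ \nu_i=0\ (i>I)\},$$

where $\operatorname{cone}D$ is the set of finite nonnegative combinations of elements of $D$.

Suppose that $0$ is interior to $\mathcal K-\mathcal N$. Choose a simplex in this set with $0$ in its interior, and represent each vertex as a difference. Affine interpolation gives, for each point $p$ of the simplex,

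$$p=\tfrac12J''(\xi)+\sum_{j=1}^P\theta_j(p)d^j-\nu(p),\qquad\theta_j(p)\ge0,\quad\nu(p)\in\mathcal N.$$

By Lemma 6, the continuous maps $p\mapsto\tau^{-2}J(f_{\tau,\theta(p)})-\nu(p)$ converge uniformly to the identity. By Brouwer's theorem they have a zero for small $\tau$. The corresponding control satisfies (5) and has negative cost, which contradicts minimality.

Thus $\mathcal K$ and $\mathcal N$ can be separated. Extending the separating vector by zero, we obtain a unit multiplier with

$$J_\lambda''(\xi)\ge0,\qquad\lambda\cdot d\ge0\quad\text{for all }d\in D. \tag{20}$$

Now let $\xi\in\mathcal C$ be arbitrary. The finite rank map $J'=(J_i')_i$ has the same range on $\mathcal X_0$ as on $\mathcal X$. Correcting an approximating sequence by a linear right inverse, we find $\xi_n\in\mathcal X_0$ with $\xi_n\to\xi$ and $J'\xi_n=J'\xi$. Any limit point of the associated unit multipliers satisfies (20).

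Take $\zeta=0$ in (14). Let $u=f^\circ$ outside an arbitrary measurable set, and let $u_k=\alpha_k+r_k(\beta_k-\alpha_k)$ on that set, with rational $r_k\in[0,1]$. This gives (17). Consequently $J_\lambda'=0$ on $\mathcal X$, and $R_\lambda\ge0$ on $X(x,t)$.

Next take $u=f^\circ$, and let $\zeta$ be a rational vector times the indicator of a measurable set. Then (20) gives $\kappa_\lambda\le\int_\Omega\rho R_\lambda\eta\cdot\eta$ whenever $\eta\in\mathcal X_0$ and $\int_\Omega\rho\,b\cdot\eta=1$. By homogeneity and density,

$$\kappa_\lambda\Big(\int_\Omega\rho\,b\cdot\eta\Big)^2\le\int_\Omega\rho R_\lambda\eta\cdot\eta\qquad\text{for all }\eta\in\mathcal X.$$

Let $b_X$ be the projection of $b$ on $X(x,t)$, and let $R_X$ be the compression of $R_\lambda$ to $X(x,t)$. Choose $\eta=(R_X+\delta)^{-1}b_X$ with $\delta>0$. Since $R_\lambda\eta\cdot\eta\le b\cdot\eta$, we obtain $\kappa_\lambda\int_\Omega\rho\,b\cdot\eta\le1$. As $\delta\downarrow0$, the function $b\cdot\eta$ increases to $c_\lambda$. Monotone convergence proves (18).

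For a local minimizer in $L^\infty$, intersect $U(x,t)$ with a small cube centered at $f^\circ(x,t)$. This leaves $X(x,t)$ unchanged, and the case already proved applies. □

The next statement shows that a form of the convexity assumed in [2, 5] is sometimes necessary.

**Corollary 8.** *In Theorem 7, let the damping be viscous and let all $L_i$ be affine in $u$. Suppose that, for some $k$, both $b_k\ne0$ and $\alpha_k<f_k^\circ<\beta_k$ hold on a set of positive measure. Then for almost every $x$ the function $G_\lambda(x,w^\circ(x,T),\cdot)$ lies everywhere on or above its tangent plane at $y^\circ(x)$.*

*Proof.* On that set $c_\lambda=\infty$. Hence $\Gamma_\lambda=\infty$, and (18) forces $\kappa_\lambda=0$. □

Call a multiplier *strict* if $\kappa_\lambda\Gamma_\lambda<1$ and, for some $\epsilon>0$,

$$\mathcal H_\lambda(f^\circ)-\mathcal H_\lambda(u)\ge\epsilon|u-f^\circ|^2\qquad\text{for a.e. }(x,t)\text{ and all }u\in U(x,t). \tag{21}$$

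Call it *strictly complementary* if, for each $k$, we have $\partial_{u_k}\mathcal H_\lambda\ne0$ almost everywhere on the set where $f_k^\circ\in\{\alpha_k,\beta_k\}$. This holds automatically if no bound is attained.

**Theorem 9 (characterization of quadratic growth).** *Assume (A1)–(A4), and consider the following condition:*

**(S)** *For every $\xi\in\mathcal C$ there is a strict multiplier $\lambda$, with $J_\lambda''(\xi)>0$ if $\xi\ne0$.*

*(a) Quadratic growth (6) implies (S).*

*(b) If (S) holds with strictly complementary multipliers, then (6) holds.*

*In particular, (6) and (S) are equivalent if every strict multiplier is strictly complementary.*

*Proof.* (a) Put $\Pi(f)=\delta(\|f-f^\circ\|^2+\|y_f-y^\circ\|^2)$. By (3) and (6), we can choose $\delta>0$ so that $\Pi(f)<\sigma(f)$ for all nearby $f\ne f^\circ$. Then $f^\circ$ locally minimizes $J_0-\Pi$ subject to

$$J_i-\Pi\le0\quad(1\le i\le I),\qquad\pm J_i-\Pi\le0\quad(i>I).$$

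This problem satisfies (A4) and has the same critical cone. Subtracting $\Pi$ does not change the adjoint variables.

Apply Theorem 7, and normalize the nonnegative components of its multiplier to have sum one. Let $\lambda$ collect the resulting coefficients of the $J_i$. The modified Hamiltonian is $\mathcal H_\lambda+\delta|u-f^\circ|^2$, so (21) holds. In particular $\lambda\ne0$. Inequality (19) gives $J_\lambda''(\xi)\ge2\delta\|\xi\|^2$.

The modified compliance is at least $\Gamma_\lambda$. If $\kappa_\lambda>0$, the modified defect is $\kappa_\lambda+2\delta$. Hence (18) gives $\kappa_\lambda\Gamma_\lambda<1$, which also holds if $\kappa_\lambda=0$.

(b) Suppose that (6) fails. Then there are $f_n=f^\circ+\tau_n\xi_n\in U_{\rm ad}$ with

$$\|\xi_n\|=1,\qquad\tau_n\to0^+,\qquad\xi_n\rightharpoonup\xi,\qquad\sigma(f_n)\le\tau_n^2/n.$$

Lemma 5 gives $J_i'\xi\le0$ for $i\le I$ and $J_i'\xi=0$ for $i>I$. Also $\xi_k\ge0$ where $f_k^\circ=\alpha_k$, and $\xi_k\le0$ where $f_k^\circ=\beta_k$. For the multiplier $\lambda^0$ that (S) assigns to the zero direction,

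$$0\ge J_{\lambda^0}'\xi=\sum_k\int_\Omega|\partial_{u_k}\mathcal H_{\lambda^0}|\,|\xi_k|.$$

Strict complementarity gives $\xi\in\mathcal X$, so $\xi\in\mathcal C$. Choose the multiplier assigned to $\xi$ and omit its subscript. Then $J(f_n)\le o(\tau_n^2)$.

We estimate the Hamiltonian term in (13) by duality. For $p\in\mathbb R^N$, define at each point of $\Omega$

$$\Psi_\tau(p)=\max_{f^\circ+\tau\eta\in U}\Big\{p\cdot\eta-\tau^{-2}[\mathcal H(f^\circ)-\mathcal H(f^\circ+\tau\eta)]\Big\}.$$

By (21), $0\le\Psi_\tau(p)\le|p|^2/(4\epsilon)$, and maximizers satisfy $|\eta|\le|p|/\epsilon$. Also $R\ge2\epsilon$ on $X(x,t)$. Let $\Sigma$ equal $R_X^{-1}$ on $X(x,t)$ and zero on its orthogonal complement. Then $\Sigma$ is bounded, $c=\Sigma b\cdot b$, and $\Sigma R\xi=\xi$.

At almost every fixed point, uniformly for bounded admissible $\eta$,

$$\tau^{-2}[\mathcal H(f^\circ)-\mathcal H(f^\circ+\tau\eta)]=\tau^{-1}\sum_k|\partial_{u_k}\mathcal H|\,|\eta_k|+\tfrac12R\eta\cdot\eta+o(1).$$

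By strict complementarity, every limit of maximizers lies in $X(x,t)$. Hence the positive part of $\Psi_\tau(p)-\frac12\Sigma p\cdot p$ tends to zero locally uniformly in $p$. For any USI sequence $p_n$, it follows that

$$\int_\Omega\Psi_{\tau_n}(p_n)\le\frac12\int_\Omega\Sigma p_n\cdot p_n+o(1). \tag{22}$$

Indeed, dominated convergence applies on $\{|p_n|\le K\}$, and the remaining integrals are uniformly small for large $K$.

Let $g_n$ be as in Lemma 5. For $r>0$, take $p_n=R\xi+r\,b\,S^*g_n$. This sequence is USI by Lemma 3(b). Since $g_n\rightharpoonup0$ and $S(b\cdot\xi_n)=S(b\cdot\xi)+g_n$,

$$\int_\Omega p_n\cdot\xi_n=\int_\Omega R\xi\cdot\xi+r\|g_n\|^2+o(1).$$

Lemma 3(c), with $\chi=c$, gives

$$\int_\Omega\Sigma p_n\cdot p_n=\int_\Omega R\xi\cdot\xi+r^2\Gamma\|g_n\|^2+o(1).$$

The definition of $\Psi_\tau$ and (22) now yield

$$\tau_n^{-2}\int_\Omega[\mathcal H(f^\circ)-\mathcal H(f_n)]\ge\frac12\int_\Omega R\xi\cdot\xi+\Big(r-\frac{r^2\Gamma}2\Big)\|g_n\|^2-o(1).$$

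Insert this in (13), and use the definition of $\kappa$. We obtain

$$J''(\xi)+(2r-r^2\Gamma-\kappa)\|g_n\|^2\le o(1).$$

Because $\kappa\Gamma<1$, we can choose $r$ so that the coefficient of $\|g_n\|^2$ is positive. Then $J''(\xi)\le0$, so $\xi=0$ by (S). It follows that $g_n\to0$ strongly.

Returning to (13) and using (21), we find $J(f_n)\ge\epsilon\tau_n^2-o(\tau_n^2)$. This contradicts $J(f_n)\le o(\tau_n^2)$. □

**Example 10.** Consider $w_{tt}+w_{xxxx}+mw_t=f$ with constant $m>0$, zero initial data, $|f|\le1$ and no integral constraints. For $\gamma>0$, let

$$J_0(f)=\frac12\int_\Omega f^2-\gamma\int_0^\ell\frac{w_t(x,T)^4}{1+w_t(x,T)^4}\,dx.$$

At $f^\circ=0$ we have $v_0=0$, $\mathcal H_0(u)=-u^2/2$ and $J_0''(\xi)=\|\xi\|^2$. The strict maximum principle (21) and coercivity of the second variation therefore hold for every $\gamma$. However,

$$\kappa=\gamma,\qquad\Gamma=\frac{1-e^{-mT}}{2m}.$$

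If $\gamma\Gamma<1$, Theorem 9 shows that zero is a strict local minimizer in $L^2$. If $\gamma\Gamma>1$, Theorem 7 shows that there are controls of arbitrarily small supremum norm with negative cost. Adding any constant structural damping $m_1>0$ gives $\Gamma=0$, and zero is then a strict local minimizer for every $\gamma$.

The undamped string with fixed ends behaves differently. D'Alembert's formula gives $|w_t|\le T\|f\|_\infty$, so $J_0(f)\ge(\frac12-C\gamma\|f\|_\infty^2)\|f\|^2$. Zero is then a local minimizer in $L^\infty$ for every $\gamma$.

## 5. Conclusion

Under (A1)–(A4) and strict complementarity, quadratic growth for the controlled beam is equivalent to three conditions: a strict maximum principle, a positive second variation on the critical cone, and $\kappa\Gamma<1$. Their nonstrict forms are necessary for every local minimizer in $L^2$.

A convex terminal integrand has $\kappa=0$, which explains why the third condition does not appear in [2, 5]. Strong damping gives $\Gamma=0$, and the characterization then takes the form known from elliptic and parabolic problems [7, 8]. For viscous damping, Example 10 shows that the third condition does not follow from the other two. Weaker kinds of growth, such as the $L^1$ growth typical of bang-bang controls, are not treated here.
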